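# An N-Fold Noise Reduction in Peak-Limited Linear Over-the-Air Consensus Takes 2 log₂ ln N + O(1) Blocks under I.I.D. Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Zhou and Shi observed that channel noise harms over-the-air decentralized federated learning less as the number of devices $N$ grows, but their bound improves only through a factor $N/(N-1)$. We determine how large this gain can be and how many transmission blocks it costs. We consider single-antenna devices with bounded models, Rayleigh fading that is i.i.d. across links and blocks, perfect channel knowledge, a peak power constraint, and a signal-to-noise ratio (SNR) between $1$ and $N$. Protocols are linear and treat all model coordinates alike. For fixed $R$, the least worst-case mean squared error with which the devices obtain the average model in $2R$ blocks is $N^{-1+2^{1-R}}/\mathrm{SNR}$, up to logarithmic factors. An error of order $1/(N\cdot\mathrm{SNR})$ takes $2\log_2\ln N+O(1)$ blocks. The lower bound allows relaying, feedback, memory, full duplex and knowledge of future channels. The matching protocol is half-duplex and causal. For smooth, strongly convex losses and full local gradients, it gives linear convergence to an error floor of order $1/N$ without error-free links.

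## I. Introduction

In decentralized federated learning (FL), devices alternate local computation with a consensus phase in which they average their models. Over-the-air computation (AirComp) carries out such an average through the superposition of analog signals. With one receiver, the error of the average decreases with the number of devices, and its scaling under fading has been studied in [2]. Without a server, every device must receive the result, and a precoder that aligns the signals at one device does not align them at the others.

Several designs address this difficulty. The authors of [3], [4] schedule non-interfering receivers in different blocks. The scheme in [5] needs a single block, but uses at least $N-1$ antennas per device. Multi-slot precoding is designed in [6], non-coherent consensus in [7], [8], and clustering with reliable backhaul links in [9].

Our starting point is the work of Shi, Zhou and Shi [1]. They combine AirComp with gradient tracking and variance reduction, using up to $N$ blocks per consensus phase and error-free links for the gradient trackers. The noise term in their optimality gap is

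$$
\frac{LN}{2(N-1)}\,\frac{d\sigma^2B^2}{\gamma^2P}\sum_{\tau=1}^{t}\rho^{t-\tau},\tag{1}
$$

where $\gamma$ is a channel threshold, $\rho<1$ is a contraction factor, and the other symbols are defined below. They conclude that noise matters less in larger networks, and their experiments under Rayleigh fading agree. However, $N/(N-1)$ can account for at most a factor of two. This leaves open how large the gain can be for a given number of blocks.

In this paper, we answer this question for linear protocols under i.i.d. Rayleigh block fading and a peak power constraint. Up to logarithmic factors, the best noise reductions with $2,4,6,8,\ldots$ blocks are $1,N^{1/2},N^{3/4},N^{7/8},\ldots$. A reduction of order $N$ takes $2\log_2\ln N+O(1)$ blocks. The main contribution is the lower bound, which must exclude protocols that use channel knowledge to cancel forwarded noise. We show that, outside a subspace of dimension about $\sqrt N$, such cancellation gains at most a constant factor per block.

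Our protocol builds on matched amplify-and-forward relaying [10], [11] and back-and-forth beamforming [12]. Growing cooperative groups also appear in hierarchical averaging [13] and in the $O(\log\log N)$-round broadcast of [14]. Those two works use geometric models with an SNR threshold for reception, whereas the limit here comes from forwarded noise. The $\log\log N$ law for noisy binary broadcast [15], [16] concerns the recovery of bits in a model without superposition. Limits of analog schemes with a server are given in [17]. To our knowledge, neither the exponent nor the block count above was previously known.

*Notations.* The symbols $c,C$ denote positive absolute constants that may change from line to line, and $N$ is assumed to exceed an absolute constant. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\bar u$ for the mean of the entries of $u$. The matrix $\Pi$ is the orthogonal projector onto $\mathbf 1^\perp$, of the size required.

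## II. System Model and Problem Formulation

### A. System Model

The $N$ devices minimize

$$
F(\theta)=\frac1N\sum_{i=1}^N f_i(\theta),
$$

where $f_i$ is known only to device $i$. Models lie in $\mathbb C^d$, identified with $\mathbb R^{2d}$. At the start of a consensus phase, device $i$ holds a model $\theta_i$ with $\|\theta_i\|\le B$. Every device wants $\bar\theta=\frac1N\sum_j\theta_j$.

### B. Communication Model

A transmission block has $d$ slots. In block $t$, device $i$ sends $x_i^t$ and receives

$$
y_i^t=\sum_j h_{ij}^t x_j^t+z_i^t,
$$

where the $z_i^t\sim\mathcal{CN}(0,\sigma^2I_d)$ are independent. We write $H_t=(h_{ij}^t)$. Its diagonal is immaterial, since a device knows what it sent. Unlike [1], we do not delete weak links.

**Definition 1 (Linear protocol).** Put $y_i^0=\theta_i$. A linear protocol with $T$ blocks forms

$$
x_i^t=\sum_{r=0}^{t-1}a_i^{t,r}y_i^r,\qquad 1\le t\le T+1,
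$$

and device $i$ outputs $\hat\theta_i=x_i^{T+1}$. The scalars $a_i^{t,r}\in\mathbb C$ may depend on all of $H_1,\ldots,H_T$. The protocol is *feasible* if $\mathbb E_z\|x_i^t\|^2\le P$ for every device, every $t\le T$, every channel realization and all admissible models. Its error, a function of the channels, is

$$
\mathcal E=\sup_{\|\theta_j\|\le B}\ \frac1N\sum_i\mathbb E_z\|\hat\theta_i-\bar\theta\|^2 .
$$

We denote the inverse SNR by $\varepsilon^2=d\sigma^2/P$.

### C. AirComp-based Committee Algorithm

The algorithm passes the average through committees of sizes

$$
k_j=\big\lceil(\delta N)^{1-2^{-j}}\big\rceil,\qquad j\ge0,
$$

where $\delta$ is a small absolute constant. We describe it in units where $B=1$ and the power limit is $2$. The noise energy per block is then $\eta^2=2\varepsilon^2$.

**Algorithm 1** (parameters $R\ge1$ and $n_b\in\{1,2\}$).

1. *Aggregation (one block).* Choose a leader $i$ with $|h_{ij}^1|^2\ge1/(10N)$ for all $j\ne i$. Each $j\ne i$ sends $\theta_j/(h_{ij}^1\sqrt{10N})$. The leader forms $u^0=(\sqrt{10N}\,y_i^1+\theta_i)/N$ and is committee $0$.

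2. *Growth (two blocks for each $j=0,\ldots,R-2$).* Put $k=k_j$ and $k'=k_{j+1}$. Before seeing the new channels, choose $\lfloor N/2\rfloor$ relays and $2k'$ candidates, disjoint from each other and from committee $j$.
   - The committee sends its values $u^j$ to the relays through the channel submatrix $A$. Put $\alpha=A\mathbf 1/\sqrt k$.
   - Let $A'$ be the submatrix from the relays to the candidates in the next block, and put $\beta=A'^{\mathsf T}\mathbf 1/\sqrt{2k'}$. Relay $l$ is *active* if $|\alpha_l|,|\beta_l|\ge2$. Put $\phi_l=1/(\alpha_l\beta_l)$ for active relays and $\phi_l=0$ otherwise. Relay $l$ forwards its signal with gain $\phi_l/\sqrt k$.
   - Put $\Phi=\operatorname{diag}(\phi)$ and $b=A'\Phi\alpha$. The $k'$ candidates with the largest $|b_i|$ form committee $j+1$. Each divides its received signal by $b_i$ to obtain $u_i^{j+1}$.

3. *Broadcast ($n_b$ blocks).* Committee $R-1$, of size $k$, sends its values $n_b$ times, through submatrices $A^{(\ell)}$. Put $\alpha^{(\ell)}=A^{(\ell)}\mathbf 1/\sqrt k$ and $\gamma_i=\sum_\ell|\alpha_i^{(\ell)}|^2$. Members output their own values. Any other device $i$ outputs $\sum_\ell(\alpha_i^{(\ell)})^*y_i^{(\ell)}/(\sqrt k\,\gamma_i)$.

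If no leader exists, or if a channel condition listed in Appendix B fails, the devices declare an *outage*. They then stay silent and output $0$. The algorithm uses $2R-1+n_b$ blocks, is half-duplex, and needs only current and past channels.

## III. Error and Convergence Analysis

All results use the following two assumptions.

**Assumption 1.** The matrices $G_t$ are independent and have i.i.d. $\mathcal{CN}(0,1)$ entries. Either $H_t=G_t$ for all $t$, or the links are reciprocal and $H_t=(G_t+G_t^{\mathsf T})/\sqrt2$ for all $t$.

**Assumption 2.** The SNR lies between $1$ and $N$, that is, $1/N\le\varepsilon^2\le1$.

**Theorem 1 (Lower bound).** *Under Assumptions 1 and 2, each of the following holds with probability at least $1-e^{-c\sqrt N}$ over the channels.*

*(a) Let $1\le R\le\log_2\ln N-C$. Every feasible linear protocol with $2R$ blocks satisfies*

$$
\mathcal E\ \ge\ c\,\varepsilon^2B^2\,\frac{N^{-1+2^{1-R}}}{(1+2^{1-R}\ln N)^3}.
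$$

*(b) Let $1\le T\le N$. Every feasible linear protocol with $T$ blocks satisfies $\mathcal E\ge c\,\varepsilon^2B^2/(NT)$.*

*Proof.* See Appendix A.

**Theorem 2 (Achievability).** *Let Assumptions 1 and 2 hold, and let $1\le R\le\lceil\log_2\ln N\rceil$. Algorithm 1 is a feasible linear protocol, and*

$$
\mathbb E_H\,\mathcal E\le C\varepsilon^2B^2N^{-1+2^{1-R}}\times
\begin{cases}\ln N&\text{with }2R\text{ blocks},\\ 1&\text{with }2R+1\text{ blocks}.\end{cases}
$$

*The outage probability is at most $2N^{-4}$. Outside outage, each output equals $\bar\theta$ plus zero-mean noise that does not depend on the models.*

*Proof.* See Appendix B.

The two theorems give the same exponent of $N$. Every additional pair of blocks halves its distance from $-1$. The denominator in Theorem 1(a) becomes a constant when $R$ is within a constant of $\log_2\ln N$, which determines the block count up to an additive constant.

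**Corollary 1.** *Let Assumptions 1 and 2 hold, and fix a sufficiently large constant $A_0$. The least number of blocks for which a feasible linear protocol has $\mathbb E_H\mathcal E\le A_0\varepsilon^2B^2/N$ is*

$$
2\log_2\ln N+O(1),
$$

*where the $O(1)$ term depends only on $A_0$.*

*Proof.* By Theorem 2, $T_0=2\lceil\log_2\ln N\rceil+1$ blocks suffice. For $R=\lfloor\log_2\ln N\rfloor-n$, we have $\lambda:=2^{1-R}\ln N\ge2^{n+1}$. Theorem 1(a) gives $\mathbb E_H\mathcal E\ge ce^\lambda(1+\lambda)^{-3}\varepsilon^2B^2/N$. This exceeds the target once the integer $n$ is large in terms of $A_0$. Shorter protocols can be padded with silence. ∎

Beyond $T_0$, repetition is nearly optimal. For $T_0\le T\le N$, averaging $\lfloor T/T_0\rfloor$ independent runs gives expected error $O(\varepsilon^2B^2\ln\ln N/(NT))$. This is within a factor $O(\ln\ln N)$ of Theorem 1(b).

We next apply the algorithm to learning.

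**Corollary 2.** *Let Assumptions 1 and 2 hold. Let each $f_i$ be $\mu$-strongly convex and $L$-smooth, and put $\kappa=L/\mu$. Suppose the minimizer $\theta^\natural$ of $F$ satisfies $\|\theta^\natural\|\le B/4$ and $\|\nabla f_i(\theta^\natural)\|\le LB/4$ for all $i$. Starting from $\theta_i^0=0$, device $i$ enters $\theta_i^n-\nabla f_i(\theta_i^n)/L$ into Algorithm 1 with $T_0$ blocks. It projects the output onto the ball of radius $B/4$ to obtain $\theta_i^{n+1}$. Then*

$$
\frac1N\sum_i\mathbb E F(\theta_i^n)-F(\theta^\natural)\le\frac L2\Big(1-\frac1\kappa\Big)^{2n}\|\theta^\natural\|^2+\frac{CL\kappa}{N}\,\frac{d\sigma^2B^2}{P}.
$$

*Proof.* See Appendix C.

Compared with (1), the factor $N/(N-1)$ becomes $1/N$. A consensus phase takes $O(\ln\ln N)$ blocks, and no error-free link is used. The setting is narrower in two respects: we use full local gradients and Assumption 1, while [1] treats sampled gradients and general connected graphs.

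Theorem 1 also limits learning. For $f_i(\theta)=\frac L2\|\theta-\theta_i\|^2$, the optimality gap at $\hat\theta_i$ is $\frac L2\|\hat\theta_i-\bar\theta\|^2$. Consider a method that starts from zero, has no side links, and combines gradients and received signals with data-independent scalar weights. On these losses it is a linear protocol. If it is feasible, Theorem 1 bounds its worst-case gap in terms of its total number of blocks.

Theorem 1 remains true when the coefficients also depend on the norms $\|\theta_j\|$, as the scaling factor in [1] does. To see this, restrict to models of norm exactly $B$. The coefficients are then fixed, and power and error are convex in the models, so their suprema over spheres and over balls agree.

Linearity, on the other hand, cannot be dropped.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $d=1$. If devices may round their signals, an absolute constant number of blocks achieves $\mathbb E_H\mathcal E\le C\varepsilon^2B^2/N$ under the same power constraint.*

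*Proof.* See Appendix C.

## IV. Conclusions

For peak-limited linear consensus under i.i.d. Rayleigh block fading, we found the optimal error exponent for every even number of blocks. We also showed that an $N$-fold noise reduction costs $2\log_2\ln N+O(1)$ blocks. The results are asymptotic in $N$, and the constants are not optimized. For an odd number of blocks, we only locate the exponent between those of the neighboring even numbers. The lower bound does not cover static channels, or protocols that move energy between coordinates or between channel realizations.

## Appendix A: Proof of Theorem 1

### A. Preliminaries

Rescale so that $B=P=1$. A signal $\sum_ja_j\theta_j+\sum_lb_lz_l$ has worst-case energy

$$
\|a\|_1^2+\varepsilon^2\|b\|^2,\tag{2}
$$

whatever the value of $d$. Collinear models reproduce the scalar problem, so we take $d=1$ and noise variance $\varepsilon^2$.

We use three standard facts about an $n\times n'$ matrix $G$ with i.i.d. $\mathcal{CN}(0,1)$ entries [18, Secs. 4.4, 5.2, 8.7]. The complex versions follow by separating real and imaginary parts.

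- **(G1)** $\Pr\{\|G\|>C(\sqrt n+\sqrt{n'}+u)\}\le Ce^{-u^2}$ for $u\ge0$.
- **(G2)** If $f$ is real-valued and $\Lambda$-Lipschitz in $\|\cdot\|_F$, then $\Pr\{|f(G)-\mathbb Ef(G)|>u\Lambda\}\le2e^{-cu^2}$.
- **(G3)** (Chevet) $\mathbb E\|MGM'\|\le C(\|M\|\|M'\|_F+\|M\|_F\|M'\|)$ for fixed $M,M'$.

With probability at least $1-e^{-c\sqrt N}$, the channels have the following properties.

- **(H1)** For all $t\le T$ and $\sqrt N\le n\le N$, every $n\times n$ submatrix of $H_t$ has norm at most $C\sqrt{n\ln(eN/n)}$. In particular, $\|H_t\|\le C\sqrt N$.
- **(H2)** Every row of $H_1$ has at most $N/4$ entries of modulus less than $1/4$.

Property (H1) follows from (G1) and a union bound over at most $(eN/n)^{2n}$ submatrices. Property (H2) follows from the Chernoff bound.

Let $\zeta=(\theta,z^1,\ldots,z^T)$, and let $E_r$ be the matrix that extracts its $r$-th part, so that $E_0\zeta=\theta$. Put $D_{t,r}=\operatorname{diag}(a^{t,r})$. Then $x^t=X_t\zeta$ and $y^t=Y_t\zeta$, where

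$$
Y_0=E_0,\qquad Y_t=H_tX_t+E_t,\qquad X_t=\sum_{r<t}D_{t,r}Y_r .
$$

Let $J=\mathbf 1\mathbf 1^{\mathsf T}/N$. Averaging the error over models with independent uniform phases, and using $\varepsilon\le1$, gives

$$
\|X_{T+1}-JE_0\|_F^2\le N\mathcal E/\varepsilon^2.\tag{3}
$$

We may assume $\mathcal E\le1/256$, since otherwise both bounds are trivial.

Finally, define

$$
\|M\|_{>m}=\min\{\|M-M'\|_F:\operatorname{rank}M'\le m\}.
$$

This is the $\ell_2$ norm of the singular values after the $m$ largest are removed. It is $1$-Lipschitz in $\|\cdot\|_F$ and does not increase when $M$ is multiplied by a contraction. It also satisfies

$$
\|M+M'\|_{>m+m'}\le\|M\|_{>m}+\|M'\|_{>m'}.\tag{4}
$$

### B. Forwarded Noise of High Rank Cannot Be Cancelled

**Lemma 1.** *There is an absolute integer $K\ge2$ with the following property. Let $H$ be distributed as $H_t$. Fix an integer $m\ge1$, a diagonal matrix $D$, and matrices $M,M_0$ of the same size with $N$ rows. With probability at least $1-Ce^{-cm^2}$,*

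$$
\|M_0+DHM\|_{>m}\ge c\big(\|M_0\|_{>Km}+\|D\|_{>Km}\|M\|_{>Km}\big).
$$

*Proof.* Put $\ell=K_0m$, where $K_0$ is a large integer. Obtain $D'$ and $M'$ from $D$ and $M$ by lowering the $\ell$ largest singular values to the $(\ell+1)$-th, taken as zero if there is none. Then $D'=QD$ is diagonal and $M'=MQ'$, for contractions $Q,Q'$. Moreover,

$$
\operatorname{rank}(M-M')\le\ell,\qquad\|M'\|_F\ge\|M\|_{>\ell},\qquad\|M'\|\le\|M'\|_F/\sqrt\ell,
$$

and the same holds for $D'$.

Put $\Xi=D'HM'$ and $\omega=\|D'\|_F\|M'\|_F$. Each row of $H$ has independent centered entries of variance $1$ or $2$, so $\omega^2\le\mathbb E\|\Xi\|_F^2\le2\omega^2$. The map $G\mapsto\Xi$ is $(\sqrt2\,\omega/\ell)$-Lipschitz. Hence (G2) gives $\mathbb E\|\Xi\|_F\ge(1-C/\ell)\omega$, and (G3) gives $\mathbb E\|\Xi\|\le C\omega/\sqrt\ell$. For large $K_0$,

$$
\mathbb E\|\Xi\|_{>2m}\ge\mathbb E\|\Xi\|_F-\sqrt{2m}\,\mathbb E\|\Xi\|\ge\omega/2 .
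$$

Put $M_0'=QM_0Q'$. By (4),

$$
2\|\Xi\|_{>2m}\le\|M_0'+\Xi\|_{>m}+\|M_0'-\Xi\|_{>m}.
$$

Since $\Xi$ and $-\Xi$ have the same law, $\mathbb E\|M_0'+\Xi\|_{>m}\ge\omega/2$. By (G2), with probability at least $1-Ce^{-c\ell^2}$,

$$
Z:=\|M_0+DHM\|_{>m}\ge\|M_0'+\Xi\|_{>m}\ge\omega/4
\quad\text{and}\quad\|\Xi\|_F\le2\omega .
$$

The matrix $DHM-\Xi$ has rank at most $2\ell$. So (4) also gives $\|M_0\|_{>m+2\ell}\le Z+2\omega\le9Z$. The two lower bounds on $Z$ prove the lemma with $K=2K_0+1$. ∎

The failure probability is exponentially small in $m^2$, while a protocol has only $O(NT^2)$ coefficients. We can therefore treat all protocols at once with $m$ close to $\sqrt N$. Let $T=2R\le2\log_2\ln N$, and define

$$
m=\big\lceil C_1\sqrt{NT^3\ln N}\big\rceil,\qquad m_r=K^{T-r}m,\qquad
\nu_0=1,\qquad\nu_r=1+\|X_r\|_{>m_{r-1}} .
$$

Thus $\nu_r$ measures the noise level in block $r$, including forwarded noise of high rank.

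**Lemma 2.** *For suitable absolute constants $C_1$ and $c_0\in(0,1)$, the following holds with probability at least $1-e^{-cN}$. Every feasible linear protocol with $\mathcal E\le1$ satisfies*

$$
\sum_{r<t}c_0^{\,t-r}\,\nu_r\,\|D_{t,r}\|_{>m_0}\le\|X_t\|_{>m_{t-1}}+\frac1N,\qquad1\le t\le T+1.\tag{5}
$$

*Proof.* First fix the coefficients, independently of the channels. Put $X_{t,r}=\sum_{r'\le r}D_{t,r'}Y_{r'}$. For $1\le r<t$,

$$
X_{t,r}=\big(X_{t,r-1}+D_{t,r}H_rX_r\big)+D_{t,r}E_r .
$$

The two summands occupy disjoint sets of columns. Hence $\|X_{t,r}\|_{>m_r}$ is at least the corresponding quantity for either summand. The matrices $X_{t,r-1}$ and $X_r$ depend only on $H_1,\ldots,H_{r-1}$. Conditioning on these channels and applying Lemma 1 gives

$$
\|X_{t,r}\|_{>m_r}\ge c_0\big(\|X_{t,r-1}\|_{>m_{r-1}}+\nu_r\|D_{t,r}\|_{>m_0}\big).
$$

Iterate from $X_t=X_{t,t-1}$ down to $X_{t,0}=D_{t,0}E_0$. This proves (5) without the term $1/N$, with failure probability at most $CT^2e^{-cm^2}$.

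Now allow the coefficients to depend on the channels. We work on the event $\max_t\|H_t\|\le C\sqrt N$, whose complement has probability at most $e^{-cN}$. By (2), (3) and $\varepsilon^2\ge1/N$, the protocols in the statement have $\|X_t\|\le2N$ for all $t\le T+1$. Also,

$$
D_{t,r}=X_tE_r^{\mathsf T}-\sum_{r<r'<t}D_{t,r'}H_{r'}X_{r'}E_r^{\mathsf T}.
$$

Downward induction on $r$ gives $\|D_{t,r}\|\le N^{2(t-r)}$.

Consider the deterministic set of all coefficients obeying these last bounds. Each $X_t$ is a sum of at most $2^{T+1}$ products

$$
D_{t,r_1}H_{r_1}D_{r_1,r_2}\cdots D_{r_{p-1},r_p}E_{r_p},\qquad t>r_1>\cdots>r_p\ge0 .
$$

So both sides of (5) are $N^{CT}$-Lipschitz in the coefficients on this set. A net fine enough to change their difference by at most $1/N$ has at most $\exp(CNT^3\ln N)$ points. For large $C_1$, a union bound over the net proves the lemma. ∎

### C. Proof of Part (a)

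Assume (H1), (H2) and (5). The rest of the argument is deterministic.

*Step 1: A hard input.* Let $S$ collect the indices of the $m_0$ largest entries, in modulus, of every $D_{t,r}$. Then $|S|\le s:=(T+1)^2m_0$, and

$$
\sqrt N\le s\le C^R\sqrt{N\ln N}\le N/16 .
$$

Let $U$ consist of the devices that are neither in $S$ nor among the $\lceil N/2\rceil$ devices with the largest $|a_j^{1,0}|$. Then $|U|\ge N/4$.

Run the protocol with $\theta=\mathbf 1_U$ and zero noise. Denote the transmitted vectors by $v^t$, the output by $v^{T+1}$, and the received vectors by $g^t$, with $g^0=\mathbf 1_U$. For $t\le T$, put $\hat v^t=v^t/\nu_t$. With moduli taken entrywise, define

$$
\Gamma^t=\sum_{r\le t}c_0^{-(t+1-r)}\frac{|g^r|}{\nu_r},
\qquad\text{so that}\qquad
\Gamma^t=c_0^{-1}\big(\Gamma^{t-1}+|H_t\hat v^t|\big).\tag{6}
$$

Put $p_i^t=\sum_{r<t}c_0^{t-r}\nu_r|a_i^{t,r}|$ for $i\notin S$, and $p_i^t=0$ for $i\in S$. The identity $v_i^t=\sum_{r<t}a_i^{t,r}g_i^r$ and (5) give

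$$
|v_i^t|\le p_i^t\,\Gamma_i^{t-1}\quad(i\notin S),\qquad\|p^t\|\le\|X_t\|_{>m_{t-1}}+1/N.\tag{7}
$$

For $t\le T$, put $\hat p^t=p^t/\nu_t$. Feasibility and $\nu_t\ge1$ then give

$$
\|\hat v^t\|_\infty\le1,\qquad|\hat v_i^t|\le\hat p_i^t\,\Gamma_i^{t-1}\quad(i\notin S),\qquad\|\hat p^t\|\le1.\tag{8}
$$

*Step 2: The first two blocks.* Since $U\cap S=\emptyset$, (5) gives $\|\hat v^1\|\le C$ and $\|D_{2,0}\mathbf 1_U\|\le C\nu_2$.

Let $\tau$ be the $\lceil N/2\rceil$-th largest of the $|a_j^{1,0}|$. Then $\|v^1\|\le\tau\sqrt N$, so $\|g^1\|\le CN\tau$. By (2) and (H2), feasibility in block $2$ requires, for every $i$,

$$
1\ge|a_i^{2,1}|\sum_{j\ne i}|h_{ij}^1||a_j^{1,0}|\ge|a_i^{2,1}|\Big(\frac N4-1\Big)\frac\tau4 .
$$

Hence $\|D_{2,1}g^1\|\le C$. Since $v^2=D_{2,0}\mathbf 1_U+D_{2,1}g^1$, we obtain $\|\hat v^2\|\le C$. By (6) and (H1),

$$
\|\Gamma^2\|\le C_2\sqrt N.\tag{9}
$$

*Step 3: Each further pair of blocks.* We claim that if $t+2\le T$, $s\le q\le N$ and $\|\Gamma^t\|\le q$, then

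$$
\|\Gamma^{t+2}\|\le C_3\sqrt{Nq\Lambda},\qquad\Lambda:=\ln(eN/q),\tag{10}
$$

for an absolute constant $C_3\ge1$.

By (8) and the Cauchy–Schwarz inequality, $\|\hat v^{t+1}\|_1\le s+q\le2q$. Consequently $\|\hat v^{t+1}\|^2\le2q$ as well.

We use the sorting argument from compressed sensing [19]. Sort the entries of $\hat v^{t+1}$ by decreasing modulus and cut them into pieces of $n=\lceil q\rceil$ entries. The first piece has norm at most $\sqrt n$. Each later piece has norm at most $n^{-1/2}$ times the $\ell_1$ norm of the preceding piece. The norms of the pieces therefore sum to at most $4\sqrt q$.

By (H1), any $n$ entries of $H_{t+1}\hat v^{t+1}$ have norm at most $Cq\sqrt\Lambda$. By (6), the same holds for $\Gamma^{t+1}$. Thus all but at most $n$ entries of $\Gamma^{t+1}$ are at most $C\sqrt{q\Lambda}$.

Apply the first bound in (8) on those exceptional entries and on $S$, and the second bound elsewhere. This gives

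$$
\|\hat v^{t+2}\|^2\le n+s+Cq\Lambda\le Cq\Lambda .
$$

Two applications of (6), with $\|H_{t+1}\|,\|H_{t+2}\|\le C\sqrt N$, prove (10).

*Step 4: Solving the recursion.* Define $q_j=Ne^{-\psi_j}$ by $q_1=\max\{s,C_2\sqrt N\}$ and

$$
\psi_{j+1}=\tfrac12\psi_j-\tfrac12\ln(1+2^{-j}\ln N)-\ln C_3 .
$$

Then $\psi_j\le2^{-j}\ln N$ for all $j$, and $\psi_1\ge\frac12\ln N-\frac12\ln\ln N-CR$. Put $\lambda=2^{1-R}\ln N$. Using $\ln\ln N\le\ln(1+\lambda)+R$, we obtain

$$
\begin{aligned}
\psi_R&=2^{1-R}\psi_1-\sum_{i=0}^{R-2}2^{-i}\Big(\tfrac12\ln(1+2^i\lambda)+\ln C_3\Big)\\
&\ge\tfrac12\lambda-\tfrac32\ln(1+\lambda)-C .
\end{aligned}\tag{11}
$$

The restriction on $R$ makes $\lambda$ large enough that $\psi_R\ge0$. Since $\psi_{j+1}\le\psi_j/2$, it follows that $s\le q_1\le\cdots\le q_R\le N$. Induction with (9) and (10) now gives $\|\Gamma^{2j}\|\le q_j$ for all $j\le R$.

*Step 5: The output.* The target is $\bar\theta=|U|/N\ge1/4$, and $\|v^{T+1}-\bar\theta\mathbf 1\|^2\le N\mathcal E$. Therefore

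$$
\sum_{i\notin S}|v_i^{T+1}|\ge\frac{N-s}4-N\sqrt{\mathcal E}\ge\frac N8 .
$$

Since $J$ has rank one, (3) gives $\|X_{T+1}\|_{>m_T}\le\sqrt{N\mathcal E}/\varepsilon$. By (7) and the Cauchy–Schwarz inequality,

$$
\frac N8\le\Big(\frac{\sqrt{N\mathcal E}}\varepsilon+\frac1N\Big)q_R .
$$

Hence $\mathcal E\ge c\,\varepsilon^2e^{2\psi_R}/N$. Together with (11), this proves part (a). ∎

### D. Proof of Part (b)

This is a network version of the known limitation of linear schemes with noisy feedback [20], [21]. Assume (H1), and let $v^t,g^t$ now denote the run with $\theta=\mathbf 1$ and zero noise.

Fix a device $i$, and let $e_i$ be the $i$-th unit vector. Define a second run $\zeta_i$ by

$$
\theta=e_i,\qquad z^t=g_i^te_i-v_i^tH_te_i .
$$

By induction on $t$, device $i$ sends $v_i^t$ and receives $g_i^t$ in this run, while all other devices send and receive zero. So device $i$ outputs $v_i^{T+1}$ in both runs. If $\Delta_i$ is row $i$ of $X_{T+1}-JE_0$, then $\Delta_i\zeta_i=v_i^{T+1}-1/N$.

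Since $\|v^t\|_\infty\le1$ for $t\le T$,

$$
\sum_i\|\zeta_i\|^2\le N+2\sum_{t=1}^T\big(\|g^t\|^2+\|H_t\|_F^2\big)\le CTN^2 .
$$

The Cauchy–Schwarz inequality and (3) give

$$
\frac N2\le N-1-N\sqrt{\mathcal E}\le\sum_i|\Delta_i\zeta_i|\le\frac{\sqrt{N\mathcal E}}\varepsilon\sqrt{CTN^2}.
$$

Rearranging proves part (b). ∎

## Appendix B: Proof of Theorem 2

We use the units of Section II-C. By (2), it suffices to compute with $d=1$ and noise variance $\eta^2\le2$. We show that committee $j$ holds

$$
u^j=\bar u^{j-1}\mathbf 1+w^j,\qquad\bar u^{-1}:=\bar\theta,
$$

where $w^j$ is a linear function of the noise alone. We also show that its covariance $\Sigma_j$, given the channels, satisfies

$$
\operatorname{tr}\Sigma_j\le\eta^2,\qquad\|\Sigma_j\|\le\eta^2/k_1.\tag{12}
$$

*Aggregation.* Count the ordered pairs $i\ne j$ with $|h_{ij}^1|^2<1/(10N)$. This count is a binomial variable, or twice one, and has mean at most $N/10$. With probability at least $1-e^{-cN}$ it is less than $N$, so a leader exists. All transmitted amplitudes are at most $1$, and $\Sigma_0=10\eta^2/N$. Thus (12) holds for $j=0$.

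*Growth.* The committee sizes satisfy

$$
k\le k'\le2\delta N,\qquad k'^2\le4\delta Nk,\qquad k'\ge\sqrt{\delta N}.
$$

In particular, the three disjoint sets can be chosen when $\delta$ is small. Until $\delta$ is fixed below, the constants do not depend on it.

Because the sets are disjoint, $A$ and $A'$ are independent matrices with i.i.d. entries under either fading model, conditionally on the past. The four objects $\alpha$, $\beta$, $A\Pi$ and $\Pi A'$ are therefore independent. Let $n_a$ be the number of active relays. We declare an outage unless

$$
n_a\ge cN,\quad\|A'\|\le C\sqrt N,\quad\|\Pi A'\Phi\alpha\|\le C\sqrt{Nk'},\quad\|A'\Phi A\Pi\|\le C\sqrt{Nk'},\tag{13}
$$

and, when $j\ge1$, every row of $A$ has norm at most $C\sqrt k$.

These conditions fail with probability at most $CNe^{-ck_1}$, for the following reasons.

- Relays are active independently with probability $e^{-8}$, which gives the first bound.
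- The second bound and the row bounds follow from (G1).
- For the third, condition on $\alpha,\beta$ and use $\|\Phi\alpha\|\le\sqrt N$ and (G1).
- For the fourth, condition on $\alpha,A'$. The matrix $A'\Phi$ has rank at most $2k'$. By unitary invariance, $\|A'\Phi A\Pi\|$ is stochastically bounded by $\|A'\|$ times the norm of a $2k'\times k$ Gaussian matrix. Apply (G1).

Since $\beta^{\mathsf T}\Phi\alpha=n_a$,

$$
b=\frac{n_a}{\sqrt{2k'}}\,\mathbf 1+\Pi A'\Phi\alpha .
$$

By (13), at most $Ck'^2/N$ entries of the second term exceed $n_a/(2\sqrt{2k'})$ in modulus. This number is at most $k'$ when $\delta$ is small. Every selected candidate therefore has $|b_i|\ge cN/\sqrt{k'}$.

Write $u^j=\bar u^j\mathbf 1+\Pi w^j$. With fresh noise vectors $z,z'$, the candidates receive

$$
b\,\bar u^j+A'\Phi(A\Pi w^j+z)/\sqrt k+z' .
$$

Let $Q$ be the matrix that selects the new members and divides by $b_i$, so $\|Q\|\le C\sqrt{k'}/N$. Then $w^{j+1}=\Theta w^j+\xi$, where

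$$
\Theta=QA'\Phi A\Pi/\sqrt k,\qquad\xi=Q\big(A'\Phi z/\sqrt k+z'\big).
$$

Given the channels, $\xi$ is independent of $w^j$. By (13),

$$
\|\Theta\|^2\le\frac{Ck'^2}{Nk}\le C\delta,\qquad
\|\operatorname{Cov}\xi\|\le\frac{C\eta^2k'}{Nk}\le\frac{C\delta\eta^2}{k'} .
$$

Fix $\delta$ small enough that also $C\delta\le1/2$. Then

$$
\operatorname{tr}\Sigma_{j+1}\le\tfrac12\operatorname{tr}\Sigma_j+\tfrac12\eta^2,\qquad
\|\Sigma_{j+1}\|\le\tfrac12\|\Sigma_j\|+\frac{\eta^2}{2k_1},
$$

which proves (12) by induction.

*Drift of the mean.* We have $\bar u^j-\bar\theta=\sum_{l\le j}\bar w^l$. For $l\ge1$, (12) bounds the standard deviation of $\bar w^l$ by $\eta/\sqrt{k_1k_l}$. The terms $l=0,1$ contribute $O(\eta N^{-1/2})$. Each of the $O(\ln\ln N)$ later terms contributes $O(\eta N^{-5/8})$. Hence

$$
\mathbb E_z|\bar u^j-\bar\theta|^2\le C\eta^2/N.\tag{14}
$$

*Power.* By (12) and (14), a committee member transmits with root-mean-square amplitude at most $1+o(1)$. An active relay $l$ sends

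$$
\bar u^j/\beta_l+\phi_l\big((A\Pi w^j)_l+z_l\big)/\sqrt k .
$$

The term $(A\Pi w^j)_l/\sqrt k$ vanishes for $j=0$, and otherwise has variance at most $C\eta^2/k_1$. Since $|\beta_l|\ge2$ and $|\phi_l|\le1/4$, the amplitude is at most $\frac12+\frac\eta4+o(1)$. Both amplitudes are below $\sqrt2$. Each outage condition is known before any transmission that relies on it, so the protocol is feasible for every channel realization.

*Broadcast.* Declare an outage if some $\gamma_i<N^{-5}$. This has probability at most $N^{-4}$, so the total outage probability is at most $2N^{-4}$.

Outside outage, a non-member outputs $\bar u^{R-1}$ plus zero-mean noise. Average over the noise and over the matrices $A^{(\ell)}\Pi$, which are independent of the $\alpha^{(\ell)}$. The resulting second moment is at most

$$
\frac{\operatorname{tr}\Sigma_{R-1}+\eta^2}{k\gamma_i}\le\frac{2\eta^2}{k\gamma_i},\qquad k=k_{R-1}\ge\delta N^{1-2^{1-R}} .
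$$

For $n_b=1$, $\gamma_i$ is exponential, and $\mathbb E[\gamma_i^{-1};\gamma_i\ge N^{-5}]\le1+5\ln N$. For $n_b=2$, it has density $xe^{-x}$, and $\mathbb E\gamma_i^{-1}=1$.

The members' squared deviations from $\bar u^{R-1}$ have total expectation at most $\eta^2$, by (12). Outage contributes at most $2N^{-4}\le\varepsilon^2/N$ to the expected error. Combining these bounds with (14) proves the theorem. ∎

## Appendix C: Proofs of Corollary 2 and Proposition 1

*Proof of Corollary 2.* The map $\theta\mapsto\theta-\nabla f_i(\theta)/L$ is $(1-1/\kappa)$-Lipschitz, and its value at $\theta^\natural$ has norm at most $B/2$. Since $\|\theta_i^n-\theta^\natural\|\le B/2$, every input to Algorithm 1 has norm at most $B$.

The values of these $N$ maps at $\theta^\natural$ average to $\theta^\natural$. Put $V_n=\frac1N\sum_i\mathbb E\|\theta_i^n-\theta^\natural\|^2$. The outputs are unbiased outside outage, and projection does not increase the distance to $\theta^\natural$. Theorem 2 therefore gives

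$$
V_{n+1}\le(1-1/\kappa)^2V_n+C\varepsilon^2B^2/N+2N^{-4}B^2 .
$$

The last term is absorbed by the preceding one, since $\varepsilon^2\ge1/N$. Sum the recursion and use $F(\theta)-F(\theta^\natural)\le\frac L2\|\theta-\theta^\natural\|^2$. ∎

*Proof of Proposition 1.* Use the units of Section II-C, and put $n_0=\lceil N^{1/8}\rceil$. After aggregation, the leader projects its estimate onto the unit disc. It encodes the real and imaginary parts with eight base-$n_0$ digits each. The squared quantization error is $O(N^{-2})$.

For each digit $a$, the leader sets $u^0=a/n_0$ and runs one growth stage. The resulting committee then broadcasts $24$ times. Except with probability $O(N^{-2})$ over the channels, the following all hold:

- no outage occurs in aggregation or growth;
- all rows of the broadcast submatrices have norm at most $C\sqrt{k_1}$;
- for each digit, every non-member has a broadcast with $|\alpha_i^{(\ell)}|^2\ge N^{-1/8}$.

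Each non-member divides the signal from its strongest broadcast by $\sqrt{k_1}\,\alpha_i^{(\ell)}$, and members use their own values. By (12) and (14), every device obtains $a/n_0$ with Gaussian error of variance $O(N^{-3/8})$. The possible values are $1/n_0$ apart, so rounding to the nearest one fails with probability at most $Ce^{-cN^{1/8}}$.

The decoded outputs are bounded. Hence $\mathbb E_H\mathcal E\le C\varepsilon^2/N+CN^{-2}\le C\varepsilon^2/N$, using $1+16\cdot26$ blocks. ∎
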